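# Noise-Free Cross-Validation and Star Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract:** In $k$-fold cross-validation, one averages $k$ dependent estimates of an error rate in the hope of dividing their variance by $k$. The most favorable setting would seem to be the classical one: noise-free labels, a class of finite VC dimension $d$, and empirical risk minimization (ERM). Kale, Kumar, and Vassilvitskii stated that in this setting the covariance between folds is exponentially small in the sample size $m$. That statement is false, even for thresholds on a line.

We determine what happens instead, class by class. For every ERM the covariance is $O(dk^2/m^2)$, and this bound is tight. Whether it can be lowered to $O(1/m^2)$, the order of the variance of an independent test set of size $m$, is not decided by the VC dimension. *Every* ERM reaches this order if and only if the class has finite star number. For closed classes, *some* ERM reaches it if and only if the class has finite hollow star number. This splits the VC classes into three types, and we find the rates of the best and the worst ERM for each.

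The obstruction disappears if the algorithm may leave the class. Every VC class has a consistent randomized algorithm with optimal expected error whose cross-validation variance is $O(d/m^2)$ for all $k$. No consistent algorithm improves on this by more than a constant factor.

**Keywords:** cross-validation, stability, empirical risk minimization, star number.

## 1 Introduction

A learned hypothesis is of limited use unless we know how often it errs. Setting aside $n$ examples as a test set gives an unbiased estimate of the error rate. When labels are noise-free, however, errors are rare, and a small test set may contain none. Cross-validation tries to use all the data for testing. It divides $m=nk$ examples into $k$ folds, tests on each fold after training on the others, and averages the results.

Blum, Kalai, and Langford [4] proved that this average never has larger variance than a single holdout estimate. If the $k$ estimates were uncorrelated, the variance would fall by a factor of $k$. For arbitrary symmetric algorithms, the worst case was recently computed exactly [15] (see also [16]). With many large folds the gain can be as small as a factor of about $e$, and the extremal example is a parity rule. This leaves open what happens for algorithms that actually learn. We settle the question for consistent learning of a VC class.

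### 1.1 Stability in the noise-free setting

Kale, Kumar, and Vassilvitskii [9] introduced mean-square stability in order to bound the covariance between folds. Kumar, Lokshtanov, Vassilvitskii, and Vattani [10] strengthened their bound, and Bayle, Bayle, Janson, and Mackey [3] derived confidence intervals under similar conditions. Nachum, Urbanke, and Weinberger [12, 13] showed that, for every ERM, the worst-case mean squared error of cross-validation is $\Omega(\sqrt k/m)$. Their hard distribution has uniformly random labels.

For noise-free labels, Lemma 5 of [9] asserts that ERM over any VC class gains the full factor $k$, up to an exponentially small additive term. The stability property invoked there would force the error rate itself to be exponentially small, which finite VC dimension does not guarantee. The conclusion fails as well, as we show in Section 5.2. To our knowledge, no replacement has been given.

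Our replacement uses two parameters that arose elsewhere in learning theory. The *star number* $s$ was introduced by Hanneke and Yang [8] for active learning, and Hanneke [7] related it to the error of the worst ERM. The *hollow star number* $w$ was introduced by Bousquet, Hanneke, Moran, and Zhivotovskiy [6] for proper learning. These parameters change error rates by at most a logarithmic factor. We show that their effect on cross-validation can be polynomial in $m$.

### 1.2 Contributions

We first prove that every ERM satisfies
$$\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]\le \frac1k\mathbf{var}[\mathtt{gen}_1]+O\!\left(\frac d{n^2}\right).$$
Here $\mathtt{gen}_{\mathtt{cv}}$ and $\mathtt{gen}_1$ are the generalization errors of the cross-validation and holdout estimates. No stability is assumed, and the last term is tight.

Our main result, Theorem 3, bounds the covariance between folds from both sides for each individual class. For closed classes and $k\le\sqrt m$ it gives the following trichotomy. Each entry is the order of $m^2$ times the worst-case covariance, with constants depending on the class.

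| Class | Best ERM | Worst ERM |
|---|---|---|
| $s<\infty$ (e.g., thresholds) | $1$ | $1$ |
| $s=\infty$, $w<\infty$ (e.g., halfplanes) | $1$ | $k\min\{k,\log m\}$ |
| $w=\infty$ | $\min\{k,\log m\}^2$ | $k\min\{k,\log m\}$ |

The entry $\min\{k,\log m\}^2$ is always an upper bound. It is attained for infinitely many $m$ and, when $k$ is fixed, for all large $m$. For a class of the third type, every ERM and every $k$ admit an instance on which cross-validation beats one holdout set by at most an absolute constant factor.

Finally, we show that over all consistent algorithms, including those that leave the class, the minimax variance is $\Theta(d/m^2)$ for every class and every $k$.

## 2 Preliminaries

Let $\mathcal X$ be a set of points, taken to be countable to avoid questions of measurability. Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have at least three members and finite VC dimension $d$. The loss of $h$ on an example $z=(x,y)$ is $\ell_h(z)=\mathbf 1[h(x)\ne y]$, and $\mathrm{Err}(h)$ is the set of examples on which $h$ errs. A set of examples is *realizable* if some $h\in\mathcal H$ errs on none of them. Examples are drawn i.i.d. from a distribution $\mathcal D$ with realizable support.

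We write $\operatorname{Log}x=\ln(e+x)$ and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

**Algorithms.** All algorithms are symmetric in their training examples. They may be randomized, with independent coins in different runs. An algorithm is *consistent* if its output makes no mistakes on the training set. It is an *ERM* if, in addition, its output lies in $\mathcal H$.

**Cross-validation.** Let $k\ge2$, and let $U$ consist of folds $T_1,\dots,T_k$ of $n$ examples each. Put $h_i=\mathcal A(U\setminus T_i)$, let $e_i=\mathcal D(\mathrm{Err}(h_i))$ be its error rate, and define
$$\mathtt{gen}_i=\frac1n\sum_{z\in T_i}\ell_{h_i}(z)-e_i,\qquad \mathtt{gen}_{\mathtt{cv}}=\frac1k\sum_i\mathtt{gen}_i .$$
The cross-validation estimate is $\mathtt{cv}=\mathtt{gen}_{\mathtt{cv}}+\frac1k\sum_ie_i$. Each $\mathtt{gen}_i$ has mean zero. With $\Gamma=\mathbf{cov}(\mathtt{gen}_1,\mathtt{gen}_2)$, we have
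$$\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]=\frac1k\mathbf{var}[\mathtt{gen}_1]+\Big(1-\frac1k\Big)\Gamma,\qquad \frac1k\mathbf{var}[\mathtt{gen}_1]\le\frac{\mathbb Ee_1}m. \tag{1}$$
By Cauchy–Schwarz, $\Gamma\le\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]\le\mathbf{var}[\mathtt{gen}_1]$. If $z$ and $z'$ are the first examples of $T_1$ and $T_2$, symmetry gives
$$\Gamma=\mathbb E[(\ell_{h_1}(z)-e_1)(\ell_{h_2}(z')-e_2)]\le \mathbb E[\ell_{h_1}(z)\ell_{h_2}(z')]+\mathbb E[e_1e_2]. \tag{2}$$
For given $\mathcal H,n,k$, we study
$$\Gamma_{\rm worst}=\sup_{\text{ERM }\mathcal A}\ \sup_{\mathcal D}\Gamma,\qquad \Gamma_{\rm best}=\inf_{\text{ERM }\mathcal A}\ \sup_{\mathcal D}\Gamma .$$

**Stability.** Let $f_S(z)$ be the loss of $\mathcal A(S)$ on $z$, averaged over the coins. Following [9], $f$ is *$\beta$-mean-square stable* if $\mathbb E(f_S(z)-f_{S'}(z))^2\le\beta$. Here $S$ is a training set, $S'$ is $S$ with one example resampled, and $z$ is fresh.

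The next lemma is a form of the covariance bound of [10]. Related exact decompositions appear in [15, 16]. For $S=U\setminus(T_1\cup T_2)$, define
$$G_S(z,z')=\mathbb E_R\, f_{S\cup\{z'\}\cup R}(z),$$
where $R$ consists of $n-1$ fresh examples. Let $K_S$ be $G_S$ centered in each of its two arguments.

**Lemma 1.** *If $f$ is $\beta$-mean-square stable at training size $m-n$, then*
$$\Gamma=\mathbb E[K_S(z,z')K_S(z',z)]\le\mathbb E_{S,z}\mathbf{var}_{z'}[G_S(z,z')]\le\beta/2 .$$
*This statement and (1) hold for any loss with values in $[0,1]$.*

*Proof.* Given $S,z,z'$, the two centered factors in (2) are independent. Their conditional means are $K_S(z,z')+v(z)$ and $K_S(z',z)+v(z')$, for a function $v$ of mean zero depending on $S$. All terms of the product that involve $v$ have expectation zero, which proves the identity. By Cauchy–Schwarz, $\Gamma\le\mathbb EK_S^2$. Centering in $z$ cannot increase a second moment, which gives the first inequality. The second is Jensen's inequality. □

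The following two lemmas will be used for lower bounds. Let $U^-$ be $U$ without the first example of $T_1$.

**Lemma 2.** *Let $J$ be a nonempty set of examples, each of mass $p\in(0,1)$. Let $F$ be the number of members of $J$ absent from $U$. Then*
$$\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]\ge\frac{p^2}{\mathbb EF}\Big(\sum_{u\in J}\mathbb E\big[\mathbf 1[u\notin U^-](\ell_{h_1}(u)-e_1)\big]\Big)^2 .$$

*Proof.* By symmetry, $\mathbb E[\mathtt{gen}_{\mathtt{cv}}F]=\mathbb E[(\ell_{h_1}(z)-e_1)F]$. Write $\mathbf 1[u\notin U]=\mathbf 1[u\notin U^-](1-\mathbf 1[z=u])$ and integrate over $z$. The result is $-p$ times the displayed sum. The indicators making up $F$ are negatively correlated, so $\mathbf{var}[F]\le\mathbb EF$. Now apply Cauchy–Schwarz. □

**Lemma 3.** *For every consistent algorithm, some $\mathcal D$ has $\Gamma\ge1/(16m^2)$.*

*Proof.* Since $|\mathcal H|\ge3$, two hypotheses are both correct on some example $z_0$ and disagree at some point $x_1$. Choose $z_1=(x_1,y)$ so that the algorithm, trained on $m-n$ copies of $z_0$, errs on $z_1$ with probability at least $1/2$. Give $z_1$ mass $p=1/m$ and $z_0$ the rest.

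On a two-point space, $K_S(z,z')=\delta_S\phi(z)\phi(z')$, where $\phi(z)=\mathbf 1[z=z_1]-p$. Consistency gives $G_S(z,z)=0$, so $|\delta_S|=G_S(z_1,z_0)+G_S(z_0,z_1)$. This is at least $(1-p)^{n-1}/2$ when $z_1\notin S$. By Lemma 1,
$$\Gamma=p^2(1-p)^2\,\mathbb E\delta_S^2\ge p^2(1-p)^m/4\ge 1/(16m^2).\qquad\square$$

## 3 Stars and hollow stars

**Definition 1 (Star numbers [8, 6]).** *A finite set of examples is a* star *if, for each of its members, some $h\in\mathcal H$ errs on that member and on no other. A star is* solid *if it is realizable and* hollow *otherwise. The* star number *$s$ and the* hollow star number *$w$ are the suprema of the sizes of solid and hollow stars, respectively.*

**Definition 2 (Closed class).** *The class $\mathcal H$ is* closed *if a set of examples is realizable whenever all of its finite subsets are.*

**Remark 1.** Hollow stars are exactly the minimal finite unrealizable sets. Deleting one example from a hollow star leaves a solid star, so $w\le s+1$. Also $s\ge\max\{d,2\}$ and $w\ge2$. Finite classes are closed, and adding pointwise limits makes any class closed without changing $d$, $s$, or $w$. Closedness is needed only in Lemma 9 and its consequences.

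**Remark 2.** Thresholds have $s=2$. Halfplanes on $\mathbb Q^2$ have $s=\infty$ and $w\le4$. For a class with $w=\infty$, take the points $(N,j)$ with $0\le j\le N$. Let $\mathcal H$ consist of the zero function and the indicators of $\{(N,0),(N,j)\}$ for $1\le j\le N$. This class is closed and has $d=1$. Labeling $(N,0)$ by $1$ and every other $(N,j)$ by $0$ gives a hollow star of size $N+1$.

We use the classical bound for consistent hypotheses, and a localized form of it.

**Theorem 1 (Blumer, Ehrenfeucht, Haussler, and Warmuth [5]).** *With probability at least $1-\delta$, every $h\in\mathcal H$ consistent with $r$ i.i.d. examples has error rate $\lesssim (d\operatorname{Log}(r/d)+\ln(1/\delta))/r$.*

**Lemma 4.** *Fix a set $R$ of examples with mass $\mu$. Let $Y$ be the supremum of $\mathcal D(\mathrm{Err}(h)\cap R)$ over all $h\in\mathcal H$ consistent with $r$ i.i.d. examples. Then $\|Y\|_3\lesssim\frac dr\operatorname{Log}(r\mu/d)$.*

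*Proof.* Assume $\mu>0$. By a Chernoff bound, fewer than $r\mu/2$ examples fall in $R$ with probability at most $e^{-r\mu/8}$. This event contributes at most $\mu e^{-r\mu/24}\lesssim1/r$ to the norm. Otherwise, apply Theorem 1 to $\mathcal D(\cdot\mid R)$ and the first $\lceil r\mu/2\rceil$ examples in $R$, integrate the tail, and multiply by $\mu$. □

For a data set $S$, let $\varepsilon(S)$ be the supremum of the error rates of the hypotheses in $\mathcal H$ consistent with $S$. Let $\Delta(S)$ be the mass of the union of their error sets. The following is a moment version of bounds of Hanneke [7].

**Lemma 5.** *If $S$ has $N$ examples, then $\|\Delta(S)\|_2\le\sqrt2\,s/(N+1)$. For $N\ge1$, also $\|\varepsilon(S)\|_2\lesssim\frac dN\operatorname{Log}\min\{s,N\}$.*

*Proof.* A *basis* of a realizable sequence is a minimal subsequence with the same consistent hypotheses. By minimality it is a solid star, so it has at most $s$ members.

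Among $N+2$ examples, call a pair *bad* if each of its members is misclassified by some hypothesis consistent with the other $N$. A bad pair must meet a fixed basis of the whole sequence. Once that member is deleted, the other must lie in a fixed basis of what remains. So there are at most $s^2$ bad pairs, and exchangeability gives $\mathbb E\Delta(S)^2\le s^2/\binom{N+2}2$.

For the second bound, let $R$ be the union of the error sets of the hypotheses consistent with the first $\lfloor N/2\rfloor$ examples. Its expected mass is at most $\min\{1,3s/N\}$. Apply Lemma 4 to $R$ and the remaining examples. Then use Jensen's inequality for the concave function $\operatorname{Log}^2$. □

## 4 Variance reduction via empirical risk minimization

Our key tool says that two independently trained hypotheses have few errors in common, with no logarithmic loss. The bound in expectation, and its proof by level sets, are due to Aden-Ali, Høgsgaard, Larsen, and Zhivotovskiy [2]. We also need the second moment.

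**Lemma 6.** *Let $h,h'\in\mathcal H$ be independent random hypotheses, each consistent with its own $r\ge0$ i.i.d. examples. Then $\|\mathcal D(\mathrm{Err}(h)\cap\mathrm{Err}(h'))\|_2\lesssim d/(r+1)$.*

*Proof.* Assume $r\ge1$. For $j\ge1$, let $R_j$ be the set of examples on which $h$ errs with probability in $(2^{-j},2^{1-j}]$, and let $\mu_j$ be its mass. Lemma 4 gives
$$2^{-j}\mu_j\le\mathbb E\,\mathcal D(\mathrm{Err}(h)\cap R_j)\lesssim\frac dr\operatorname{Log}(r\mu_j/d).$$
It follows that $r\mu_j/d\lesssim4^j$, and so $\operatorname{Log}(r\mu_j/d)\lesssim j$.

Put $Z_j=\mathcal D(\mathrm{Err}(h)\cap\mathrm{Err}(h')\cap R_j)$. Lemma 4 applied to $h'$ gives $\|Z_j\|_3\lesssim jd/r$. Together with independence, it also gives $\|Z_j\|_1\lesssim2^{-j}jd/r$. By Hölder's inequality,
$$\|Z_j\|_2\le\|Z_j\|_1^{1/4}\|Z_j\|_3^{3/4}\lesssim2^{-j/4}jd/r .$$
Sum over $j$. □

**Theorem 2.** *Every ERM satisfies $\Gamma\lesssim d/n^2$.*

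*Proof.* Assume $n\ge2$, and let $u=\lfloor n/2\rfloor$. Let $P(z)$ be the probability that $h_1$ errs on $z$, given $S=U\setminus(T_1\cup T_2)$ and the first $u$ examples $z'_1,\dots,z'_u$ of $T_2$.

Fix $S$ and $z$. The conditional expectation of $P(z)$ given $z'_j$ is $G_S(z,z'_j)$. After centering, these $u$ projections are orthogonal, so
$$u\cdot\mathbf{var}_{z'}[G_S(z,z')]\le\mathbb E[P(z)^2\mid S,z].$$
Now complete $T_2$ in two independent ways. Then $\mathbb E_zP(z)^2$ is the expected mass of the common errors of the two resulting hypotheses. By Lemma 6 it is $\lesssim d/n$. The claim follows from Lemma 1. □

We now state the main result. Let
$$\kappa=\min\{k,s\},\qquad \bar s=\min\{s,m\},$$
and let $w_m$ be the largest size of a hollow star with at most $\sqrt m$ members, or $0$ if there is none.

**Theorem 3.** *For all $k\ge2$ and $n\ge1$,*
$$\kappa\min\{\kappa,\operatorname{Log}(\bar s/\kappa)\}\ \lesssim\ m^2\,\Gamma_{\rm worst}\ \lesssim\ d\,\kappa\min\{\kappa,\operatorname{Log}\bar s\}, \tag{3}$$
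$$\min\{k,\operatorname{Log}w_m\}^2\ \lesssim\ m^2\,\Gamma_{\rm best}\ \lesssim\ d^2\min\{k,\operatorname{Log}\bar s,w^3\}^2. \tag{4}$$
*The term $w^3$ requires $\mathcal H$ to be closed. The same bounds hold if only deterministic ERMs are allowed.*

The table in Section 1.2 follows. For its last row, note that $w=\infty$ implies $w_m\to\infty$, and that $w_m\ge m^{1/4}$ whenever $W^2\le m\le W^4$ for the size $W$ of some hollow star.

### 4.1 The worst ERM

*Proof of the upper bound in (3).* If $k\le s$, combine Theorem 2 with
$$\Gamma\le\mathbb Ee_1/n\lesssim dk\operatorname{Log}(\bar s)/m^2,$$
which follows from Lemma 5.

If $k>s$, then $k\ge3$, and $S=U\setminus(T_1\cup T_2)$ has at least $m/3$ examples. In (2), $h_2$ can err on $z'$ only if $z'$ lies in the union defining $\Delta(S)$. Given $S$, $z'$ and $h_1$, the probability that $h_1$ errs on $z$ is at most $\varepsilon(S)$. Also $e_1e_2\le\varepsilon(S)\Delta(S)$. By Cauchy–Schwarz and Lemma 5,
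$$\Gamma\le2\,\mathbb E[\varepsilon(S)\Delta(S)]\lesssim ds\operatorname{Log}(s)/m^2 .$$
This suffices, since $\operatorname{Log}s\le s$. □

For the lower bound, we let the ERM use a checksum to guess which example was held out. Aden-Ali, Cherapanamjeri, Shetty, and Zhivotovskiy [1] used a similar device to build one-inclusion graph predictors with poor tails. Here it makes the errors on different folds occur together.

A *$(t,N)$-array* is a realizable set consisting of an example $z_0$ and $t$ blocks of $N$ further examples, with the following property. For any selection of at most one example from each block, some $h\in\mathcal H$ errs on the array exactly at the selected examples. A solid star of size $N+1$ is a $(1,N)$-array.

**Lemma 7.** *Let $\lambda\ge1$ and $M\ge1152$ satisfy $M\lambda\le k/8$ and $2tM\lambda4^\lambda\le m$. If there is a $(t,\lfloor2M4^\lambda\rfloor)$-array, then some deterministic ERM and some $\mathcal D$ have*
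$$e_1\le\frac{t\lambda}m\qquad\text{and}\qquad\Gamma\ge\frac{tM\lambda^2}{1152\,m^2}.$$

*Proof.* Set
$$p=\lambda/m,\quad a=(1-p)^{m-n},\quad b=1-(1-p)^n,\quad N=\lceil M/a\rceil,\quad q=\lceil8M\rceil .$$
Then $a\ge4^{-\lambda}$, $\lambda/(2k)\le b\le\lambda/k$, and $M\le Na\le2M$. Consequently $N\le2M4^\lambda$, $tNp\le1$, $Nab\le1/4$, and $Na/q\le1/4$. In each block, give mass $p$ to $N$ examples, numbered $1,\dots,N$. Put the remaining mass on $z_0$.

For $\theta\in\mathbb Z_q^t$, define an ERM as follows. In block $c$, let $B$ be the set of numbers absent from the training set. Select the least $j\in B$ with
$$\sum_{i\in B\setminus\{j\}}i\equiv\theta_c\pmod q,$$
if there is one. Output a hypothesis that errs on the array exactly at the selected examples. On inputs outside the support of $\mathcal D$, output any consistent hypothesis.

Fix a block. Call a fold $T$ *good* if there is a number $j$ such that

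- $j$ is absent from $U\setminus T$ and present in $T$, and
- every other number absent from $U\setminus T$ is also absent from $T$ and is not congruent to $j$ modulo $q$.

For a given $j$, the first condition has probability $ab$. Two given numbers are both absent from $U\setminus T$ with probability at most $a^2$, and both present in $T$ with probability at most $b^2$. At most $N/q$ other numbers are congruent to $j$. So both conditions hold with probability at least $ab(1-Nab-Na/q)\ge ab/2$. These events are disjoint for different $j$. The expected number of good folds is therefore at least $kNab/2\ge M\lambda/4$.

Write $\mathtt{gen}_{\mathtt{cv}}=\sum_cY_c(\theta_c)$, where $Y_c$ accounts for the losses in block $c$. Let $\theta_c^*$ be the sum modulo $q$ of the numbers in that block that are absent from $U$. If $\theta_c=\theta_c^*$, then on each good fold the ERM selects $j$ and makes a test error. The block contributes at most $p$ to each error rate. Hence
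$$\mathbb E_UY_c(\theta_c^*)\ge\frac{M\lambda/4-\lambda}m\ge\frac{M\lambda}{8m}.$$

Now choose $\theta$ uniformly at random, and let $\bar Y_c=\mathbb E_\theta Y_c(\theta_c)$. Holdout estimates are unbiased for each fixed $\theta$, so $\mathbb E_U\bar Y_c=0$. Given $U$, the terms $Y_c(\theta_c)$ are independent. Thus
$$\mathbb E_\theta\,\mathtt{gen}_{\mathtt{cv}}^2\ge\sum_c\mathbf{var}_\theta[Y_c(\theta_c)]\ge\frac1q\sum_c\big(Y_c(\theta_c^*)-\bar Y_c\big)^2 .$$
Take the expectation over $U$, and use Jensen's inequality and $q\le9M$. We find that some fixed $\theta$ has $\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]\ge tM\lambda^2/(576m^2)$. Since $e_1\le tp$, the bound on $\Gamma$ follows from (1). □

*Proof of the lower bound in (3).* If $\kappa<2^{14}$, use Lemma 3. Otherwise take
$$t=1,\qquad\lambda=\min\{2^{-14}\kappa,\ 1+\log_4(\bar s/\kappa)\},\qquad M=\frac\kappa{12\lambda}.$$
Then $\lambda\ge1$, $M\ge1152$, $M\lambda\le k/8$, and $3M\lambda4^\lambda\le\bar s$. A solid star of the required size therefore exists, and Lemma 7 gives $m^2\Gamma\gtrsim\kappa\lambda$. □

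### 4.2 The best ERM

The lower bound uses a coupon-collector instance, as do the lower bounds for proper learning in [6].

*Proof of the lower bound in (4).* Let $W=w_m$. By Lemma 3, we may assume that $k$ and $W$, and hence $m$, exceed a large absolute constant. Let $z_1,\dots,z_W$ be a hollow star, and set
$$\lambda=\min\{k,\log_4W\},\quad p=\lambda/m,\quad a=(1-p)^{m-n},\quad N=\lfloor1/(4a)\rfloor+1 .$$
Since $4^{-\lambda}\le a\le e^{-\lambda/2}$, we have $N<W$ and $1/8\le(N-1)a\le1/4$. Also $Np\le\lambda/\sqrt m\le1/256$.

For $t\le N$, let $\mathcal D_t$ give mass $0$ to $z_t$ and mass $p$ to each other $z_j$ with $j\le N$. Spread the remaining mass evenly over the *heavy* examples $z_{N+1},\dots,z_W$. The support of $\mathcal D_t$ is realizable. A training set misses some heavy example with probability at most $We^{-m/(4W)}\le1/m$. Hence every ERM has
$$\mathbb Ee_1\le p/4+1/m\le p .$$

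For distinct $t,j\le N$, let $\mathcal E_{tj}$ be the event that $U^-$ contains neither $z_t$ nor $z_j$, while $U\setminus T_1$ contains every other $z_i$. Under $\mathcal D_t$, the set $U^-$ avoids $z_j$ with probability $a(1-p)^{n-1}\ge a/4$. Conditioning on this only makes the other examples more likely. So $\mathcal E_{tj}$ has probability at least $(a/4)(1-1/4-1/m)\ge a/8$.

Let $\alpha_{tj}$ be the probability under $\mathcal D_t$ that $\mathcal E_{tj}$ occurs and $h_1$ errs on $z_j$. Each value of $U^-$ in $\mathcal E_{tj}$ is equally likely under $\mathcal D_t$ and $\mathcal D_j$. On this event $h_1$ must err on $z_t$ or $z_j$, because the star is hollow. Therefore $\alpha_{tj}+\alpha_{jt}\ge a/8$, and some $t$ satisfies
$$\sum_{j\ne t}\alpha_{tj}\ge\frac{(N-1)a}{16}\ge\frac1{128}. \tag{5}$$

Apply Lemma 2 to this $\mathcal D_t$ and $J=\{z_j:j\le N,\ j\ne t\}$. The sum in that lemma is at least $1/128-N\,\mathbb Ee_1\ge1/256$, and $\mathbb EF\le1/4$. We obtain
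$$\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]\ge\frac{\lambda^2}{2^{14}m^2},\qquad\frac1k\mathbf{var}[\mathtt{gen}_1]\le\frac\lambda{m^2}. \tag{6}$$
As $\lambda$ is large, (1) gives $m^2\Gamma\gtrsim\lambda^2$. □

For the upper bound in terms of $w$, we construct an ERM whose loss is dominated by a mean-square stable function. The ERM itself need not be stable.

Fix a deterministic ERM $\mathcal B$, defined on data sets of all sizes, and fix $0<\eta\le1/2$. Given $S=(z_1,\dots,z_N)$, let $I$ contain each index independently with probability $(1-\eta)^2$, and let $S_I$ be the corresponding subsample. Define
$$g_S(z)=\Pr_I[\mathcal B(S_I)\text{ errs on }z].$$
Soloff, Barber, and Willett [14] showed that such averages are stable for any base algorithm, with $\beta=O(1/(\eta N))$. Lemma 6 gives a further factor of $d/(\eta N)$.

**Lemma 8.** *We have $\|\mathbb E_zg_S(z)^2\|_2\lesssim d/(\eta N)$. Moreover, $g$ is $\beta$-mean-square stable with $\beta\lesssim d/(\eta N)^2$.*

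*Proof.* Consider random index sets $I,I'$, independent of $S$. Suppose $|I\setminus I'|$ and $|I'\setminus I|$ are binomial with $N$ trials and success probability at least $\eta/4$. Condition on $I$, $I'$ and $S_{I\cap I'}$, and apply Lemma 6 with $r=\min\{|I\setminus I'|,|I'\setminus I|\}$. For $X\sim\mathrm{Bin}(N,q)$,
$$\mathbb E(X+1)^{-2}\le2\,\mathbb E[(X+1)(X+2)]^{-1}\le2/(Nq)^2. \tag{7}$$
It follows that
$$\big\|\mathcal D\big(\mathrm{Err}(\mathcal B(S_I))\cap\mathrm{Err}(\mathcal B(S_{I'}))\big)\big\|_2\lesssim d/(\eta N). \tag{8}$$
Taking $I$ and $I'$ to be independent copies and using Jensen's inequality proves the first claim.

For the second, draw $I$ in two stages. Let $J$ keep each index with probability $1-\eta$, and let $I$ keep each index of $J$ with probability $1-\eta$. Fix $z$, and write $g=\mathbb E_J\gamma_J$, where $\gamma_J$ is the probability of error given $J$ and $S$.

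We use the Hoeffding decomposition $g=\sum_Ag^A$ into orthogonal components indexed by $A\subseteq\{1,\dots,N\}$. The function $\gamma_J$ depends only on $S_J$, so $\gamma_J^A=0$ unless $A\subseteq J$. Cauchy–Schwarz then gives $\|g^A\|_2^2\le(1-\eta)^{|A|}\,\mathbb E_J\|\gamma_J^A\|_2^2$. Since $t(1-\eta)^t\le1/\eta$,
$$\frac N2\,\mathbb E(g_S(z)-g_{S'}(z))^2=\sum_A|A|\,\|g^A\|_2^2\le\frac1\eta\,\mathbb E\gamma_J^2 .$$
Average over $z$. Applying (8) to two conditionally independent subsamples of $J$ shows that $\mathbb E\gamma_J^2\lesssim d/(\eta N)$. □

The next construction projects a nearly unanimous vote back into the class, an idea from [6].

**Lemma 9.** *If $\mathcal H$ is closed and $w<\infty$, there is a deterministic ERM such that, for all $n$, $k$, and $\mathcal D$,*
$$\|e_1\|_2\lesssim dw^3/m\qquad\text{and}\qquad\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]\lesssim d^2w^6/m^2 .$$

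*Proof.* Take $\eta=1/(4w)$, and let $C(S)=\{z:g_S(z)<1/w\}$. A training example is omitted from $S_I$ with probability at most $2\eta$, so $S\subseteq C(S)$.

By a union bound, any $w$ members of $C(S)$ are classified correctly by some $\mathcal B(S_I)$. Thus $C(S)$ contains no hollow star, and all of its finite subsets are realizable. By closedness, some $h\in\mathcal H$ is correct on all of $C(S)$. Let $\mathcal A(S)$ be such a hypothesis. This is an ERM, and
$$\ell_{\mathcal A(S)}(z)\le w^2g_S(z)^2 .$$
The bound on $e_1$ follows from Lemma 8.

Now cross-validate the loss $g^2$. Let $Z$ be its generalization error, and let $\bar e$ be the average of its $k$ expected losses. Since $|g_S^2-g_{S'}^2|\le2|g_S-g_{S'}|$, equation (1) and Lemmas 1 and 8 give
$$\mathbb EZ^2\lesssim dw^2/m^2,\qquad\mathbb E\bar e^2\lesssim d^2w^2/m^2 .$$
For $\mathcal A$, the quantity $\mathtt{gen}_{\mathtt{cv}}$ is the difference of two nonnegative numbers, bounded by $w^2(Z+\bar e)$ and $w^2\bar e$ respectively. Hence $\mathtt{gen}_{\mathtt{cv}}^2\le w^4(2Z^2+3\bar e^2)$. □

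*Proof of the upper bound in (4).* Theorem 2 gives the term $k$, and Lemma 9 gives the term $w^3$. For the term $\operatorname{Log}\bar s$ we may assume $k\ge3$. Well-order $\mathcal H$, and let $\mathcal A$ return the first consistent hypothesis.

In the notation of (2), let $S=U\setminus(T_1\cup T_2)$, and let $\tilde h$ be trained on $S\cup(T_2\setminus\{z'\})$. If $\tilde h$ is correct on $z'$, then $\tilde h=h_1$. Therefore
$$\ell_{h_1}(z)\ell_{h_2}(z')\le\ell_{\tilde h}(z')\ell_{h_1}(z)+\ell_{\tilde h}(z)\ell_{h_2}(z').$$
Integrate the first term over $z$ and then $z'$, and the second in the opposite order. Each contributes at most $\mathbb E\varepsilon(S)^2$. By (2) and Lemma 5,
$$\Gamma\le3\,\mathbb E\varepsilon(S)^2\lesssim d^2\operatorname{Log}^2(\bar s)/m^2 .$$
This completes the proof of Theorem 3. □

## 5 Discussion of the variance reduction bounds

### 5.1 Which classes allow variance reduction

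**Definition 3 (Full variance reduction).** *An algorithm has* full variance reduction *on $\mathcal H$ if there is a constant $C$ such that, for all $n$, $k$, and $\mathcal D$,*
$$\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]\le C\Big(\frac1k\mathbf{var}[\mathtt{gen}_1]+\frac1{m^2}\Big).$$

Lemma 10 below shows that the additive term is needed even for thresholds.

**Theorem 4.** *Let $\mathcal H$ be closed.*

1. *Every ERM has full variance reduction if and only if $s<\infty$.*
2. *Some ERM has full variance reduction if and only if $w<\infty$.*

*Both equivalences also hold for the following property: the leave-one-out estimate has mean squared error $O(1/m^2)$, uniformly in $\mathcal D$, as an estimate of the error rate of the final hypothesis $\mathcal A(U)$.*

*Proof.* Sufficiency follows from (1), (3), and Lemma 9. By Lemmas 5 and 9, the relevant error rates have $L_2$ norm $O(1/m)$, so the leave-one-out property holds too.

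Suppose $s=\infty$. For each large $m$, use Lemma 7 with $n=t=\lambda=1$ and $M=m/12$. Different values of $m$ have different training sizes, so these constructions define a single ERM. It has $\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]\gtrsim1/m$, although $\mathbf{var}[\mathtt{gen}_1]/k\le1/m^2$. All its error rates have $L_2$ norm $O(d\log m/m)$, so its leave-one-out mean squared error is also $\Omega(1/m)$.

Suppose $w=\infty$. Take $n=1$ in Section 4.2, so that $\lambda\to\infty$ with $m$. Then (6) rules out full variance reduction for every ERM. For the leave-one-out property, let $\mathcal F$ be the event that $U$ contains the whole support of $\mathcal D_t$. On $\mathcal F$ the final hypothesis has error rate zero. By symmetry and (5),
$$\mathbb E[\mathtt{cv}\,\mathbf 1_{\mathcal F}]=\mathbb E[\ell_{h_1}(z)\mathbf 1_{\mathcal F}]\ge p\sum_{j\ne t}\alpha_{tj}\ge\frac\lambda{128m}.$$
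So the mean squared error is at least $\lambda^2/(128m)^2$. □

When variance reduction fails, it can fail completely. If $s=\infty$ and $k\ge2^{14}$, the instance of Section 4.1 has $\mathbf{var}[\mathtt{gen}_1]\le k\lambda/m^2$ and $\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]\gtrsim k\lambda/m^2$. If $w=\infty$, $k$ is large and fixed, and $m$ is large enough, then $\lambda=k$ in (6). This gives $\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]\gtrsim\mathbf{var}[\mathtt{gen}_1]$ for every ERM. For bounded $k$, the same conclusion follows from (1) and Lemma 3.

**Tightness of Theorem 2.** Take $d$ infinite blocks of points and one extra point. Let $\mathcal H$ consist of the functions that equal $1$ on at most one point per block and $0$ elsewhere. This class has VC dimension $d$ and has $(d,N)$-arrays for all $N$. For fixed $k\ge2^{14}$ and large $n$, Lemma 7 with $t=d$, $\lambda=2^{-14}k$ and $M=k/(12\lambda)$ gives $\Gamma\gtrsim d/n^2$.

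For smaller $k$ and $m\ge d$, give mass $p=1/(4m)$ to one example in each block and the rest to $z_0$. Let the ERM err on exactly those of the $d$ examples that it has not seen. Then $K_S$ is symmetric, and $|K_S(u,u)|\ge(1-p)^{n-1}(1-2p)$ for each such example $u\notin S$. Lemma 1 gives $\Gamma=\mathbb EK_S^2\gtrsim d/m^2$, which is again of order $d/n^2$.

### 5.2 Variance reduction for a fixed distribution

The distributions above depend on $m$. The next example shows that Lemma 5 of [9] fails even if its constants may depend on $\mathcal D$.

Let $\mathcal X=\{0,1,2,\dots\}$, and let $\mathcal H$ consist of the thresholds $\mathbf 1[x\le t]$ for $t\in\mathcal X\cup\{\infty\}$. Every point has label $1$. Point $j\ge1$ has mass $2^{-2^j}$, and point $0$ has the remaining mass. The ERM returns the smallest consistent threshold.

**Lemma 10.** *Fix $k\ge2$. As $n\to\infty$ through the values $2^{2^j}$,*
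$$n^2\Gamma\to e^{-k}\qquad\text{and}\qquad\frac{\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]}{\mathbf{var}[\mathtt{gen}_1]}\to\frac1k+\Big(1-\frac1k\Big)\frac1e .$$

*Proof.* With probability tending to one, every fold contains $j-1$ and no fold contains a point above $j$. Let $N_i$ count the occurrences of $j$ in fold $i$. On that event,
$$n\,\mathtt{gen}_i=(N_i-1)\,\mathbf 1[N_l=0\text{ for all }l\ne i]+O(1/n).$$
The $N_i$ converge to independent Poisson variables of mean one. Also $\Pr[e_1>x]\le e^{-nx}$, so
$$\mathbb E(n\,\mathtt{gen}_1)^4\le\mathbb E[ne_1+3(ne_1)^2]$$
is bounded, and second moments converge. The limit of $n^2\mathbf{var}[\mathtt{gen}_1]$ is $e^{-(k-1)}$. The limit of $n^2\Gamma$ is the probability that all $k$ Poisson variables vanish, which is $e^{-k}$. Now use (1). □

### 5.3 Variance reduction outside the class

The lower bound in (4) relies on the output lying in $\mathcal H$. Without that requirement, only the VC dimension matters. The algorithm below is a majority vote of subsampled ERMs, in the spirit of [2, 11].

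**Theorem 5.** *Every class $\mathcal H$ has a consistent randomized algorithm such that, for all $n$, $k$, and $\mathcal D$,*
$$\mathbb Ee_1\lesssim d/m\qquad\text{and}\qquad\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]\lesssim d/m^2 .$$
*Conversely, if $m\ge d$, every consistent algorithm has $\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]\gtrsim d/m^2$ for some $\mathcal D$.*

*Proof.* Take $\eta=1/2$ and $N=m-n$. Run $\mathcal B$ on three independently chosen subsamples $S_I$ and take the majority vote. Then overwrite its values on the training points with their labels. On the support of $\mathcal D$, the expected loss is
$$f_S(z)=\psi(g_S(z))\,\mathbf 1[z\notin S],\qquad\psi(g)=3g^2-2g^3 .$$
Since $\psi(g)\le3g^2$, Lemma 8 gives the bound on the error rate.

The function $\psi$ is $\frac32$-Lipschitz. Resampling one example changes the indicator only if $z$ equals the old or the new example. Therefore
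$$\mathbb E(f_S(z)-f_{S'}(z))^2\le\tfrac94\,\mathbb E(g_S(z)-g_{S'}(z))^2+2\,\mathbb E[\mathcal D(\{z\})f_S(z)].$$
The first term is $\lesssim d/m^2$ by Lemma 8.

For the second term, express $g^2$ using two independent index sets $I,I'$. Let $u$ be the number of indices in neither set. The corresponding examples are independent of both hypotheses, and they avoid $z$ with probability $(1-\mathcal D(\{z\}))^u$. Since $x(1-x)^u\le1/(u+1)$, Lemma 6 gives
$$\mathbb E[\mathcal D(\{z\})f_S(z)]\lesssim\mathbb E\frac d{(r+1)(u+1)}\lesssim\frac d{m^2}.$$
Here $r=\min\{|I\setminus I'|,|I'\setminus I|\}$, and the last step uses Cauchy–Schwarz and (7). The variance bound now follows from (1) and Lemma 1.

For the converse, Lemma 3 covers $d=1$. Otherwise, label a shattered set $x_0,\dots,x_{d-1}$ uniformly at random. Give mass $p=1/(16m)$ to each of $x_1,\dots,x_{d-1}$ and the rest to $x_0$.

For $j\ge1$, the point $x_j$ is absent from $U^-$ with probability at least $15/16$. Given this event, $h_1$ errs on $x_j$ with probability $1/2$. Also, $e_1\le1/16$ unless $x_0$ is absent from the training set, which has conditional probability at most $1/16$. So the conditional expectation of $e_1$ is at most $1/8$.

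For some labeling, the sum in Lemma 2 is therefore at least $(d-1)/3$. As $\mathbb EF\le d-1$, the variance is at least $p^2(d-1)/9$. □

## 6 Conclusions and open problems

Finite VC dimension bounds the covariance between noise-free folds by $O(d/n^2)$, but it does not guarantee a $k$-fold reduction in variance. That guarantee is governed by the star number for arbitrary ERMs and by the hollow star number for a well-chosen ERM. It is always available to algorithms that may leave the class.

Theorem 3 is not sharp in every parameter. When $w$ is finite, our bounds on $m^2\Gamma_{\rm best}$ grow like $\log^2w$ from below and $w^6$ from above. We do not know whether the logarithmic dependence can be achieved for fixed $d$. The two sides of (3) differ by a factor of $d$, and by a further logarithm when $\kappa$ is close to $\bar s$. The constants in the lower bounds are large, and we have not tried to optimize them.

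Finally, the algorithm of Theorem 5 is randomized. It would be interesting to know whether every VC class has a deterministic consistent algorithm with expected error $O(d/m)$ and cross-validation variance $O(d/m^2)$.
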